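\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=29mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Rigidity and uniform Schauder estimates\\ for sparse regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
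\maketitle

\begin{abstract}
Optimal transport regularized by an $L^p$ entropy has a sparse solution. It is supported in a tube of width $\ell\approx\e^{1/(d(p-1)+2)}$, bounded by a free boundary. The potentials solve a nonlocal system whose formal limit is the Monge--Amp\`ere equation.

We show that this system inherits two basic theorems on that equation. The first is the J\"orgens--Calabi--Pogorelov theorem: for every $p\in(1,\infty)$, all entire solutions with Lebesgue marginals are quadratic. No growth, convexity or continuity is assumed. The second is the interior Schauder theory: for $p\le2$, densities of class $C^{k,\alpha}$ give potentials that are bounded in $C^{k+2,\alpha}$ uniformly in $\e$. For $p>2$ this is false, but it holds up to an error of order $\ell^{k+2+\alpha}$. For $p\le 2$ we deduce higher regularity of the free boundary and, for smooth data, convergence of all derivatives of the potentials at the rate $\ell^2$.
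\end{abstract}

\section{Introduction}
Let $\lambda,\mu$ be probability measures on $\R^d$ with compact supports $\Omega_0,\Omega_1$, and let $\Pi(\lambda,\mu)$ be the set of their couplings. The optimal transport problem and its $L^p$ regularization are
\begin{align}
{\rm OT}&:=\inf_{\pi\in\Pi(\lambda,\mu)}\int\tfrac12\|x-y\|^2\dd\pi,\tag{OT}\label{OT}\\
{\rm ROT}_{\e,p}&:=\inf_{\pi\in\Pi(\lambda,\mu)}\int\tfrac12\|x-y\|^2\dd\pi+\e\int h_p\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu),\tag{ROT}\label{ROT}
\end{align}
where $h_p(z)=(z^p-1)/(p-1)$ and $p\in(1,\infty)$. Put $q=p/(p-1)$ and
\begin{equation}\label{eq:power}
F(t)=t_+^{q-1},\qquad \ell=(q\e)^{\frac1{d(p-1)+2}}.
\end{equation}
The minimizer $\pi_\e$ of \eqref{ROT} has density $\rho_\e=\ell^{-d}F(\xi/\ell^2)$ with respect to $\lambda\otimes\mu$, where $\xi(x,y)=\ip xy-\varphi(x)-\psi(y)$ and the potentials $(\varphi,\psi)=(\varphi_\e,\psi_\e)$ solve
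\begin{equation}\tag{S}\label{S}
\int F\Big(\frac{\xi(x,y)}{\ell^2}\Big)\dd\mu(y)=\ell^d\quad\text{for all }x,\qquad
\int F\Big(\frac{\xi(x,y)}{\ell^2}\Big)\dd\lambda(x)=\ell^d\quad\text{for all }y.
\end{equation}
Here $x\in\Omega_0$ and $y\in\Omega_1$, and the potentials are Lipschitz uniformly in $\e$; see, e.g., \cite[Lemma~2.2]{Yang}. Since $F$ vanishes on a half-line, \eqref{S} is a free boundary problem. Its sections
\[
\cS_x=\{y:\xi(x,y)>0\}\qquad\text{and}\qquad\cT_y=\{x:\xi(x,y)>0\}
\]
shrink, as $\e\to0$, towards the graph of the optimal map $T=\nabla\varphi_0$ of \eqref{OT}.

The size of the sections is now well understood. After the scalar case \cite{GN0} and self-transport \cite{WX}, Gonz\'alez-Sanz, Gvalani and Koch \cite{GGK} proved for $p\le2$ that interior sections are comparable to balls of radius $\ell$, and that $\nabla\varphi_\e-T=O(\ell)$ in $L^2_{\rm loc}$. They rely on the uniform $C^{1,1}$ estimate of \cite{GK}, and confirm sharpness with an explicit solution on the torus, for which
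\begin{equation}\label{eq:model}
\xi(x,y)=\kappa_0\ell^2-\tfrac12\|x-y\|^2.
\end{equation}
This is a Barenblatt profile (cf.~\cite{GGM}). The bounds on sections and Hessians were extended to the boundary in \cite{GN1,CKX}. For $p=2$, $C^{1,\alpha}$ densities and uniformly convex $C^{3,\alpha}$ domains, Gonz\'alez-Sanz and Nutz \cite{GN2} showed that the Hessians converge locally uniformly, that the rescaled sections tend to ellipsoids in Hausdorff distance, and that $\ell^{-2}(\nabla\varphi_\e-T)$ converges in $L^2_{\rm loc}$. A key step there is that \eqref{eq:model} is unique among its \emph{bounded} perturbations; bounded blow-up limits also appear in \cite{WX2}.

The uniform estimates in these works stop at second derivatives, and the classification applies only to solutions already known to be near the model. This leaves two questions. Is \eqref{eq:model} the only possible microscopic picture? Are the potentials and the free boundary as regular as the Monge--Amp\`ere equation predicts, uniformly in $\e$? We answer both.

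Our first result (Theorem~\ref{thm:liouville}) is that every solution of \eqref{S} on the whole space, with Lebesgue marginals, is an affine image of \eqref{eq:model}. This is the analogue of the theorem of J\"orgens, Calabi and Pogorelov \cite{Jor,Cal,Pog}. The potentials are only assumed to be measurable. The result holds for every $p>1$ and for general sparse regularizers, where convexity of the potentials is not available. As an application, sections are asymptotically ellipsoids even for merely continuous densities (Corollary~\ref{cor:continuous}).

Our second result (Theorem~\ref{thm:schauder}) is the Schauder estimate
\[
\lambda,\mu\in C^{k,\alpha}_{\rm loc}\quad\Longrightarrow\quad\|\nabla\varphi_\e\|_{C^{k+1,\alpha}_{\rm loc}}\lesssim1\qquad(k\ge0,\ 1<p\le2).
\]
It gives $C^{k+2,\alpha}$ regularity of the free boundary (Corollary~\ref{cor:free}). For smooth data it gives the rate $\ell^2$, the square of the rate in \cite{GGK}, in every $C^m_{\rm loc}$ norm (Corollary~\ref{cor:rate}). The threshold $p=2$ is exact. Above it even the $C^{1,1}$ estimate fails, although the Schauder estimate survives at all scales larger than $\ell$.

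We view \eqref{S} as a monotone approximation scheme, in the sense of \cite{BS}, for the Monge--Amp\`ere equation. Berman \cite{Ber} took this view of the entropic problem. We prove an improvement of flatness for the scheme by adapting the compactness method of Caffarelli \cite{Caf90} and the sliding paraboloids of Savin \cite{Sav}; for difference schemes compare \cite{KT}. As in homogenization \cite{AL} and in \cite{GK}, scales above and below $\ell$ are treated separately. Two further ingredients are specific to \eqref{S}. For rigidity, we show that every entire solution is asymptotically convex at infinity. For regularity, we show that the free boundary gains one derivative each time one of the two equations is used.

\paragraph{Organization}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} introduces the scheme, and Section~\ref{sec:proofs} contains the proofs. The counterexample for $p>2$ is in Section~\ref{sec:example}. Appendix~\ref{app} proves the compactness theorem used in Section~\ref{sec:proofs}.

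\section{Notation}\label{sec:notation}
Open balls are written $\B(x,r)$, with $\B_r=\B(0,r)$. We write $|A|$ for Lebesgue measure, $\avg_A$ for the mean over $A$, and $A\Subset U$ if $\overline A$ is a compact subset of the interior of $U$. Measures are identified with their densities. The convex conjugate of $w$ is $w^*$, the polar of a convex body $K$ is $K^\circ$, and $Q(x)=\|x\|^2/2$. The space $\cP_m$ of polynomials of degree at most $m$ carries a fixed norm $|\cdot|$.

Throughout, $k\ge0$ is an integer, $\alpha\in(0,1)$, $\beta=k+\alpha$ and $C^{\beta+j}=C^{k+j,\alpha}$. Constants $c,C>0$ may change from line to line and never depend on $\e$ or $\ell$. We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ for two-sided bounds.

A \emph{profile} is a continuous unbounded function $F:\R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and is smooth with $F'>0$ on $(0,\infty)$. The powers \eqref{eq:power} are profiles. So is the inverse of $h'-h'(0)$, extended by zero, for any superlinear regularizer $h\in C^1([0,\infty))\cap C^\infty((0,\infty))$ with $h''>0$. We set
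\[
G(t)=\int_{\R^d}F(t-Q(z))\dd z,\qquad\kappa_0=G^{-1}(1).
\]

\section{Main results}\label{sec:main}
We begin with the classification of entire solutions. As in the classical theorem, the target is not prescribed.

\begin{theorem}[Rigidity]\label{thm:liouville}
Let $F$ be a profile and let $Y\subset\R^d$ be open and convex. Let $\varphi:\R^d\to\R$ and $\psi:Y\to\R$ be Borel functions such that $\xi(x,y)=\ip xy-\varphi(x)-\psi(y)$ satisfies
\[
\int_YF(\xi(x,y))\dd y=1\quad(x\in\R^d),\qquad\int_{\R^d}F(\xi(x,y))\dd x=1\quad(y\in Y).
\]
Then $Y=\R^d$, and there are $v\in\R^d$ and a symmetric positive definite matrix $M$ with $\det M=1$ such that
\[
\xi(x,y)=\kappa_0-\tfrac12\|M^{-1/2}(y-Mx-v)\|^2.
\]
\end{theorem}

The other results concern \eqref{ROT}, with $F$ and $\ell$ as in \eqref{eq:power}, under the following local assumption.
\begin{itemize}
\item[(A)] The measures $\lambda,\mu$ are absolutely continuous. There are open sets $U_0,U_1$ on which their respective densities are continuous and positive, and $T$ restricts to a homeomorphism from $U_0$ onto $U_1$.
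\end{itemize}
Suppose that the marginals have continuous densities on bounded open sets, bounded away from zero and infinity. Then (A) holds on the whole source domain if the target is convex \cite{Caf92}, and on open sets of full measure in general \cite{FK}. Below, $K_0\Subset U_0$ is a smooth domain and
\[
\kappa(x)=G^{-1}\big((\lambda(x)\mu(T(x)))^{-1/2}\big).
\]
Each statement has a counterpart for $\psi_\e$ and $\cT_y$.

\begin{theorem}[Uniform Schauder estimates]\label{thm:schauder}
Assume {\rm(A)} with $\lambda\in C^{k,\alpha}_{\rm loc}(U_0)$ and $\mu\in C^{k,\alpha}_{\rm loc}(U_1)$. There are $C,\e_0>0$ such that the following holds for $\e\le\e_0$.
\begin{enumerate}
\item[\rm(i)] If $p\in(1,2]$, then $w=\varphi_\e$ satisfies
\begin{equation}\label{eq:schauder}
\|\nabla w\|_{C^{k+1,\alpha}(K_0)}\le C\qquad\text{and}\qquad\nabla^2w\ge C^{-1}I\ \text{ on }K_0.
\end{equation}
\item[\rm(ii)] For every $p\in(1,\infty)$, there is a function $w=w_\e$ satisfying \eqref{eq:schauder} and
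\[
\|\varphi_\e-w_\e\|_{L^\infty(K_0)}\le C\ell^{k+2+\alpha}.
\]
\end{enumerate}
\end{theorem}

Part (i) fails for every $p>2$ and all $k,\alpha$, by Proposition~\ref{prop:example}. It does not extend to the boundary either, because $\varphi_\e$ does not converge in $C^{1,1}(\Omega_0)$ \cite{GN1}. Under the assumptions of the theorem, define
\[
\cE_x=\{z:\tfrac12\ip{\nabla^2\varphi_0(x)^{-1}z}{z}<\kappa(x)\}.
\]

\begin{corollary}[Regularity of the free boundary]\label{cor:free}
In the setting of Theorem~\ref{thm:schauder}{\rm(i)} and for small $\e$, the set $\{\xi=0\}\cap(K_0\times\Omega_1)$ is a $C^{k+2,\alpha}$ hypersurface. Moreover, $\ell^{-1}(\partial\cS_x-\nabla\varphi_\e(x))\to\partial\cE_x$ in $C^{k+2,\alpha}$, as radial graphs, uniformly for $x\in K_0$.
\end{corollary}

\begin{corollary}[Rates for all derivatives]\label{cor:rate}
Let $p\in(1,2]$. Let $\Omega_0,\Omega_1$ be smooth and uniformly convex, with densities that are smooth and positive up to the boundary. Then for $K_0\Subset\Omega_0$, every $m\geq0$ and small $\e$,
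\[
\|\nabla\varphi_\e-T\|_{C^m(K_0)}+\sup_{x\in K_0}{\rm d}_H\big(\cS_x,T(x)+\ell\cE_x\big)\lesssim\e^{\frac2{d(p-1)+2}},
\]
where ${\rm d}_H$ is the Hausdorff distance.
\end{corollary}

For $p=2$, the limit of $\ell^{-2}(\nabla\varphi_\e-T)$ in $L^2_{\rm loc}$ is computed in \cite[Theorem~1.4]{GN2} and is nonzero in general. So the rate is optimal there, and for smooth data that convergence now holds in $C^\infty_{\rm loc}$.

When the densities are only continuous, $T$ need not be Lipschitz (cf.~\cite{Wang}), and blow-up limits come with no quadratic growth bound. Theorem~\ref{thm:liouville} still identifies them.

\begin{corollary}[Continuous densities]\label{cor:continuous}
Let $p\in(1,\infty)$ and assume only {\rm(A)}. There are points $y_{x,\e}$ and centered ellipsoids $\cE_{x,\e}$ of volume $|\B_1|(2\kappa(x))^{d/2}(\lambda(x)/\mu(T(x)))^{1/2}$ such that, uniformly for $x\in K_0$ as $\e\to0$,
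\[
(1-o(1))\,\ell\,\cE_{x,\e}\subset\cS_x-y_{x,\e}\subset(1+o(1))\,\ell\,\cE_{x,\e}.
\]
\end{corollary}

\section{Preliminaries}\label{sec:prelim}
Unless \eqref{ROT} is mentioned, $F$ is any profile. The system \eqref{S} is preserved by the changes of variables
\begin{equation}\label{eq:affine}
x=x_1+rA\hat x,\qquad y=y_1+rA^{-\top}\hat y,\qquad\hat\xi=\xi/r^2,\qquad\hat\ell=\ell/r.
\end{equation}
The new densities are $|\det A|\lambda$ and $|\det A|^{-1}\mu$, and $\hat\varphi(\hat x)=r^{-2}(\varphi(x)-\ip{x}{y_1})$ up to a constant. Comparing the first equation at two points also shows that
\begin{equation}\label{eq:lip}
\cS_x\cup\cS_{x'}\subset\B_R\quad\Longrightarrow\quad|\varphi(x)-\varphi(x')|\le R\|x-x'\|.
\end{equation}

\subsection{The regularized Legendre transform}
In this subsection $\lambda,\mu:\R^d\to[1/2,2]$ are Borel. For a locally bounded, superlinear Borel function $w$, let $\cL_\lambda w(y)$ be the unique $t\in\R$ with
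\[
\int F\Big(\frac{\ip xy-w(x)-t}{\ell^2}\Big)\lambda(x)\dd x=\ell^d,
\]
and put $\cN=\cL_\mu\cL_\lambda$. Then \eqref{S} reads $\psi=\cL_\lambda\varphi$ and $\cN\varphi=\varphi$. The map $\cL_\lambda$ reverses order, so $\cN$ preserves it. Comparison with $(1\pm2\gamma)Q\pm s$ gives, for $\gamma\le1/4$,
\begin{equation}\label{eq:growth}
|w-Q|\le s+\gamma\|\cdot\|^2\quad\Longrightarrow\quad|\cL_\lambda w-Q|\le s+C\ell^2+2\gamma\|\cdot\|^2.
\end{equation}

Fix $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $\B_4$. For small $P\in\cP_{k+2}$ and $a,b\in\cP_k$, define
\[
W_P=Q+\chi P,\qquad\tilde\lambda=1+\chi a,\qquad\tilde\mu=1+\chi b,\qquad V_P=\cL_{\tilde\lambda}W_P.
\]

\begin{lemma}[Consistency]\label{lem:smooth}
For small $(\ell,P,a,b)$ we have
\[
V_P=W_P^*-\ell^2\Lambda,\qquad\cL_{\tilde\mu}V_P=W_P+\ell^2E_P.
\]
Here $\Lambda$ and $E_P$ are smooth in the space variable and in $(\ell,P,a,b)$ near $0$, have bounded derivatives, and are even in $\ell$. If $P=a=b=0$, then $\Lambda=\kappa_0$ and $E_P=0$. With $D=(\det\nabla^2W_P)^{1/2}$,
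\begin{equation}\label{eq:E0}
E_P|_{\ell=0}=G^{-1}\big(D/\tilde\lambda\big)-G^{-1}\big(1/(D\,\tilde\mu(\nabla W_P))\big).
\end{equation}
Consequently, with $a_0=1/G'(\kappa_0)>0$, we have $\|E_0\|_{C^{k+1}}\le C(|a|+|b|)$ and
\begin{equation}\label{eq:lin}
\|E_{P'}-E_P-a_0\Delta(P'-P)\|_{C^{k+1}(\B_3)}\le C\big(\ell+|P|+|P'|+|a|+|b|\big)|P'-P|.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=W_P$ and $\bar x=\nabla w^*(y)$. The substitution $x=\bar x+\ell z$ turns the definition of $V_P(y)$ into
\begin{equation}\label{eq:laplace}
\int F(\Lambda-J(z))\,\tilde\lambda(\bar x+\ell z)\dd z=1,\qquad J(z)=\int_0^1(1-s)\ip{\nabla^2w(\bar x+s\ell z)z}{z}\dd s.
\end{equation}
This makes sense for $\ell\le0$ too, and is invariant under $(\ell,z)\mapsto(-\ell,-z)$. Split $F=F_1+F_2$, with $F_1$ supported in $[0,\kappa_0/2]$ and $F_2$ smooth. For $|\Lambda-\kappa_0|\le\kappa_0/4$, the $F_2$ integral is smooth in $\Lambda$ and in all parameters. The $F_1$ integral lives where $J\ge\kappa_0/4$. There we use $(\Lambda-J(z),z/\|z\|)$ as variables of integration, after which the parameters enter only through smooth factors. So the left side of \eqref{eq:laplace} is smooth. Its $\Lambda$-derivative lies in $[c,C]$, because $F$ is nondecreasing and $F'>0$ on $(0,\infty)$. The implicit function theorem gives $\Lambda$.

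The same argument with $w=V_P$ gives $\cL_{\tilde\mu}V_P=V_P^*-\ell^2\Lambda'$. The function $(W_P^*-\tau\Lambda)^*-W_P$ is smooth, vanishes at $\tau=0$, and has $\tau$-derivative $\Lambda(\nabla W_P)$ there. Taking $\tau=\ell^2$ shows that $E_P$ is smooth and equals $\Lambda(\nabla W_P)-\Lambda'$ at $\ell=0$. Solving \eqref{eq:laplace} at $\ell=0$ gives \eqref{eq:E0}. Hence, on $\B_4$, the derivative of $E_P$ in $P$ at $(\ell,P,a,b)=0$ is $a_0\Delta$. This implies \eqref{eq:lin}.
\end{proof}

This computation is local. It applies in the same way to any family of uniformly convex functions and uniformly positive densities that is bounded in $C^\infty$.

The next lemma is a quantitative strong comparison principle. It provides the ellipticity of the scheme.

\begin{lemma}[Strict monotonicity]\label{lem:comparison}
There are $\gamma,c_0,\rho_0,L,C>0$ with the following property. Let $\ell,\eta,|P|,|a|,|b|\le\gamma$ and $x_0\in\R^d$. Assume that $|\lambda-\tilde\lambda|\le\eta$ on $\B(x_0,L\ell)$ and $|\mu-\tilde\mu|\le\eta$ on $\B(\nabla W_P(x_0),L\ell)$. Let $w-Q$ be bounded and Borel, let $\sigma\in\{-1,1\}$, and assume that $g=\sigma(w-W_P)$ satisfies
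\[
g\ge0\ \text{ on }\B(x_0,L\ell),\qquad g\ge-\gamma\|\cdot-x_0\|^2\ \text{ on }\R^d.
\]
Then
\[
\sigma\big(\cN w-W_P-\ell^2E_P\big)(x_0)\ge c_0\avg_{\B(x_0,\rho_0\ell)}\min\{g,\ell^2\}-C\eta\ell^2.
\]
\end{lemma}

\begin{proof}
Write $W,V$ for $W_P,V_P$. By \eqref{eq:affine} we may take $\ell=1$, $x_0=0$, $W(0)=0$ and $\nabla W(0)=0$. Put $t_0=\min\{1,\kappa_0/8\}$ and $\rho_0=\sqrt{\kappa_0}/4$. By monotonicity we may replace $g$ by $\min\{g,t_0\}$ on $\B_L$ and by $-\gamma\|x\|^2$ elsewhere. Then $|w-Q|\le1+\|x\|^2/16$ for small $\gamma$. Apply \eqref{eq:growth} twice. It shows that the integral defining $\cN w(0)$ involves only $y\in\B_{L_1}$, and that for these $y$ the integral defining $\cL_\lambda w(y)$ involves only $x\in\B_L$. Here $L_1\ge2\sqrt{\kappa_0}+1$ and $L\ge2L_1$ depend only on $d$ and $F$. We choose $\gamma$ after $L$.

Fix $y\in\B_{L_1}$. Let $\zeta(x)=\ip xy-W(x)-V(y)$ and $t(y)=\sigma(V-\cL_\lambda w)(y)$. By Lemma~\ref{lem:smooth}, $\zeta$ is $C\gamma$-close to $\kappa_0-Q(\cdot-y)$ on $\B_L$. By its proof, $\Phi(s)=\int F(\zeta+s)\tilde\lambda$ satisfies $\Phi(0)=1$ and
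\begin{equation}\label{eq:Phi}
c\le\Phi'(s)\le C\qquad\text{for }|s|\le t_0.
\end{equation}
The function
\[
s\mapsto\sigma\Big(\int_{\B_L}F(\zeta-\sigma g+\sigma s)\lambda-1\Big)
\]
is nondecreasing and vanishes at $t(y)$. Since $F'\ge c$ on $[\kappa_0/2,2\kappa_0]$, for $|s|\le t_0$ it is at most
\[
\sigma(\Phi(\sigma s)-1)+C\eta-c\int_{\B(y,2\rho_0)}\min\{g,t_0\}.
\]
Together with \eqref{eq:Phi}, this gives
\[
t(y)\ge c\int_{\B(y,2\rho_0)}\min\{g,t_0\}-C\eta.
\]
Thus $t+C\eta$ is nonnegative on $\B_{L_1}$, and is at least $c\int_{\B_{\rho_0}}\min\{g,t_0\}$ on $\B_{\rho_0}$. Now repeat the argument for the transform $\cL_\mu$ at the point $0$, with $(V,\,t+C\eta,\,-\sigma,\,\B_{L_1})$ in place of $(W,g,\sigma,\B_L)$. This gives the claim.
\end{proof}

\subsection{Flat solutions}
We call a solution of \eqref{S} \emph{$\delta$-flat} if $\ell\le\delta$ and the following hold:
\begin{itemize}
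\item on $\B_4$, the function $\varphi$ is continuous, $|\varphi-Q|\le\delta$ and $|\lambda-1|,|\mu-1|\le\delta^2$;
\item $\|x-y\|<1$ whenever $\xi(x,y)>0$ and one of $x,y$ lies in $\B_3$.
\end{itemize}
When we apply $\cL$ or $\cN$ to a flat solution, we first redefine $\varphi=Q$ and $\lambda=\mu=1$ outside $\B_4$. By \eqref{eq:growth}, the integrals defining $\cL_\lambda\varphi$ and $\cN\varphi$ then involve only pairs with $\|x-y\|\le C\sqrt\delta$. For small $\delta$ it follows that
\begin{equation}\label{eq:flat}
\cL_\lambda\varphi=\psi\ \text{ on }\B_3,\qquad\cN\varphi=\varphi\ \text{ on }\B_2,\qquad\cS_x\cup\cT_x\subset\B(x,C\sqrt\delta)\ \text{ for }x\in\B_2.
\end{equation}

We use two classical facts; see \cite{Caf90} and \cite[Chapter~4]{Fig}. First, a convex function $u$ on $\R^d$ with $|\partial u(B)|=|B|$ for all Borel sets $B$ is a quadratic polynomial. Second, let $u$ be a strictly convex Alexandrov solution with a continuous positive right-hand side. Then its rescalings at a point, by the affine maps normalizing its small sections, converge locally uniformly along a subsequence to a quadratic polynomial.

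\begin{lemma}\label{lem:start}
Consider \eqref{ROT} under {\rm(A)}, and let $x_*\in U_0$ and $\delta>0$. There is a change of variables \eqref{eq:affine} centered at $(x_*,T(x_*))$, independent of $\e$, after which the solution is $\delta$-flat for all small $\e$. Here the densities and $\hat\ell$ may be multiplied by fixed constants. If the densities are locally $C^\beta$, we can also arrange that
\begin{equation}\label{eq:holder}
\|\lambda-1\|_{C^\beta(\B_4)}+\|\mu-1\|_{C^\beta(\B_4)}\le\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\varphi_\e(x_*)=\varphi_0(x_*)$. Along subsequences, $\xi$ converges uniformly on $\Omega_0\times\Omega_1$ to some $\xi_0=\ip xy-u(x)-v(y)$, and \eqref{S} forces $\xi_0\le0$. Weak limits of $\pi_\e$ are concentrated on $\{\xi_0=0\}$ and are therefore optimal. So $\xi_0(x,T(x))=0$ on $U_0$. Since $T$ is continuous, this gives $u\in C^1(U_0)$ and $\nabla u=T$. It follows that $T(x)$ is the only zero of $\xi_0(x,\cdot)$ for $x\in U_0$. Hence $\varphi_\e\to\varphi_0$ uniformly near $x_*$, and $\cS_x$ shrinks to $T(x)$ locally uniformly in $U_0$. In the same way $\cT_y$ shrinks to $T^{-1}(y)$ in $U_1$.

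Near $x_*$, the function $\varphi_0$ is a strictly convex Alexandrov solution of $\det\nabla^2\varphi_0=\lambda/(\mu\circ T)$. So we can choose $r$ and $A$, with $(\det A)^2=\mu(T(x_*))/\lambda(x_*)$, such that $\|rA\|$ and $\|\hat\varphi_0-Q\|_{C^1(\B_5)}$ are as small as we like. Then $\|rA^{-\top}\|$ is small too, because $T$ is continuous. The two new densities have the same value at the origin. As $F$ is homogeneous, dividing them by this value only changes $\hat\ell$ by a constant factor. All claims follow.
\end{proof}

\section{Proofs of results}\label{sec:proofs}
\subsection{Improvement of flatness}
We approximate $\varphi$ by functions $W_P$ whose residual $E_P$ is small. Both errors improve together when we pass to a smaller ball.

\begin{lemma}\label{lem:step}
There are $C_1,\theta_0>0$ such that, for all $\theta\le\theta_0$ and $C_2\ge1$, the following holds when $\delta$ is small enough. Consider a $\delta$-flat solution, $x_0\in\B_1$, $r\in[\ell/\delta,1]$ and $\omega=\delta r^\beta$. Let $|P|\le C_2\delta$ and $|a|+|b|\le C_2\delta^2$, and assume that
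\begin{gather}
|\varphi-W_P|\le\delta r^{\beta+2}\quad\text{and}\quad|E_P|\le\delta r^\beta\qquad\text{on }\B(x_0,r),\label{eq:ind}\\
|\varphi-W_P|\le C_2\delta\|\cdot-x_0\|^2\qquad\text{outside }\B(x_0,r),\notag\\
|\lambda-\tilde\lambda|\le C_2\delta\omega\ \text{ on }\B(x_0,r),\qquad|\mu-\tilde\mu|\le C_2\delta\omega\ \text{ on }\B(\nabla W_P(x_0),r).\notag
\end{gather}
Then there is $P'\in\cP_{k+2}$, with $|P'-P|\le C_1\delta r^{\beta+2}$ on $\B(x_0,r)$, such that \eqref{eq:ind} holds for $(P',\theta r)$.
\end{lemma}

\begin{proof}
Take a sequence of such data with $\delta\to0$. It suffices to prove the conclusion along a subsequence. We omit the index and, to lighten notation, write $x_0=0$. Put $h=\ell/r\le\delta$.

\emph{Step 1: the residual.} The functions $E_P(r\,\cdot)/\omega$ are bounded by $1$ on $\B_1$. Lemma~\ref{lem:smooth} and $\nabla^{k+1}\Delta P=0$ give $|\nabla^{k+1}E_P|\le C\delta^2$ on $\B_3$. So the derivatives of order $k+1$ of these functions tend to zero. Along a subsequence they converge uniformly to some $f\in\cP_k$ with $|f|\le1$ on $\B_1$.

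\emph{Step 2: an approximate viscosity inequality.} Let $w-Q$ be bounded, with $|w-W_P|\le C\delta\|\cdot\|^2$ outside $\B_r$. Set $u=(w-W_P)(r\,\cdot)/(\omega r^2)$ and fix $M\ge1$. Let $x\in\B_{1/2}$ and $\sigma=\pm1$. Let $\phi\in C^3(\overline\B_1)$ satisfy $\|\phi\|_{C^2}+h\|\nabla^3\phi\|_\infty\le M$ and $\sigma(u-\phi)\ge0$ on $\B_1$. We claim that
\begin{multline}\label{eq:key}
\sigma(f+a_0\Delta\phi)(x)+c_0\avg_{\B(x,\rho_0h)}\min\Big\{\frac{|u-\phi|}{h^2},M\Big\}\\
\le\frac{|u-\phi|(x)}{h^2}+L^3h\|\nabla^3\phi\|_\infty+\sigma\frac{(\cN w-w)(rx)}{\omega\ell^2}+o(1),
\end{multline}
where $o(1)$ is uniform in $x$ and $\phi$.

Let $R$ be the second-order Taylor polynomial of $\phi$ at $x$, minus the constant $\sigma L^3h^3\|\nabla^3\phi\|_\infty$. Put $\bar P=P+\omega r^2R(\cdot/r)$ and $g=\sigma(w-W_{\bar P})$. On $\B(rx,L\ell)$ we have $g\ge\omega r^2|u-\phi|(\cdot/r)\ge0$. Moreover $g\ge-C_M\delta\|\cdot-rx\|^2$ everywhere. This follows from Taylor's formula on $\B_r$, and from the growth assumption outside. So Lemma~\ref{lem:comparison} applies at $rx$, with $\bar P$ and $\eta=C_2\delta\omega$. Since $|\bar P-P|\le C_M\omega$, \eqref{eq:lin} gives
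\[
E_{\bar P}(rx)=E_P(rx)+\omega\big(a_0\Delta\phi(x)+O(\delta)\big).
\]
Dividing the conclusion of Lemma~\ref{lem:comparison} by $\omega\ell^2$ yields \eqref{eq:key}.

\emph{Step 3: harmonic approximation.} Choose $H_0\in\cP_{k+2}$ with $a_0\Delta H_0=-f$ and $|H_0|\le C$. Take $w=\varphi$ in Step~2. Then $|u|\le1$ on $\B_1$, and the term with $\cN$ vanishes by \eqref{eq:flat}. Thus $u-H_0$ satisfies the hypothesis of Theorem~\ref{thm:compact}. Along a subsequence it converges, locally uniformly in $\B_{1/20}$, to a harmonic function $v$ with $|v|\le C$.

Let $H$ be the sum of $H_0$ and the Taylor polynomial of $v$ at $0$ of degree $k+2$. Then $a_0\Delta H=-f$, $|H|\le C_1$ on $\B_1$, and $|u-H|\le C_1\theta^{k+3}+o(1)$ on $\B_\theta$. The constant $C_1$ depends only on $d,F,k$. Choose $\theta_0\le1/40$ with $C_1\theta_0^{1-\alpha}\le1/2$. Then $P'=P+\omega r^2H(\cdot/r)$ satisfies the first bound in \eqref{eq:ind} at scale $\theta r$.

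Finally, apply Step~2 with $w=W_{P'}$, $\phi=H$ and both signs, using $(\tilde\lambda,\tilde\mu)$ in place of $(\lambda,\mu)$. It gives $E_{P'}=o(\omega)$ on $\B_{r/2}$, which implies the second bound.
\end{proof}

\begin{proposition}[Large-scale Schauder estimate]\label{prop:large}
Let $\delta$ be small, depending on $d,F,k,\alpha$. Consider a $\delta$-flat solution satisfying \eqref{eq:holder}. Let $x_0\in\B_1$ and $y_0\in\cS_{x_0}$. Let $a,b\in\cP_k$ be the Taylor polynomials of $\lambda-1$ at $x_0$ and of $\mu-1$ at $y_0$. Then there is $P\in\cP_{k+2}$ with $|P|\le C\delta$ and
\begin{equation}\label{eq:large}
|\varphi-W_P|\le C\delta\big(\ell/\delta+\|\cdot-x_0\|\big)^{\beta+2}.
\end{equation}
Moreover, put $y_1=\nabla W_P(x_0)$. If $x,y\in\B_3$ and $\xi(x,y)>0$, then
\begin{equation}\label{eq:local}
\|y-y_1\|\le2\|x-x_0\|+\ell/\delta,\qquad\|x-x_0\|\le2\|y-y_1\|+\ell/\delta.
\end{equation}
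\end{proposition}

\begin{proof}
Let $r_j=\theta_0^j$. The pair $(P_0,r_0)=(0,1)$ satisfies \eqref{eq:ind}. Suppose that $P_1,\dots,P_j$ have been produced by Lemma~\ref{lem:step}. For $s\ge r_i$, the polynomial $P_{i+1}-P_i$ is bounded by $C\delta r_i^\alpha s^{k+2}$ on $\B(x_0,s)$. Summing these bounds and using \eqref{eq:ind} at the earlier scales, we obtain
\[
|P_j|\le C\delta,\qquad|\varphi-W_{P_j}|\le C\delta\min\{1,r_j+\|\cdot-x_0\|\}^{\beta+2}\quad\text{on }\R^d,
\]
with $C$ independent of $j$ and $\delta$. In the coordinates $x'=x-x_0$ and $y'=y-\nabla W_{P_j}(x_0)$, \eqref{eq:growth} now gives
\[
\xi(x,y)\le-Q(x'-y')+C\delta\big(r_j^2+\|x'\|^2+\|y'\|^2\big).
\]
So $\xi>0$ implies $\|y'\|\le2\|x'\|+r_j$ and $\|x'\|\le2\|y'\|+r_j$. In particular $\|y_0-\nabla W_{P_j}(x_0)\|\le r_j$, and \eqref{eq:holder} gives the assumptions of Lemma~\ref{lem:step} on the densities. Hence that lemma applies again, with a fixed $C_2$, as long as $r_j\ge\ell/\delta$. We take $P=P_j$ for the first $j$ with $r_j<\ell/\delta$.
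\end{proof}

\subsection{Proof of Theorem \ref{thm:liouville}}
We show that the solution is flat at some arbitrarily large scales, and then apply Proposition~\ref{prop:large}.

\emph{Step 1: local bounds.} The Borel sets
\[
X_N=\Big\{x:\int_YF(\ip xy-\psi(y)-N)\dd y\le\tfrac12\Big\}
\]
increase to $\R^d$, by dominated convergence. Since $F(\frac{s+t}2)\le F(s)+F(t)$, we have $\varphi\le N$ at the midpoint of any two points of $X_N$. Given $x$, the set $D=\{z:x\pm z\in X_N\}$ has positive measure for large $N$. By Steinhaus' theorem, $x+(D-D)/2$ is a neighborhood of $x$. So $\varphi$ is locally bounded above, and so is $\psi$ by the same argument.

Next we use Chebyshev's inequality to select points of bounded density, as in \cite{GK}:
\begin{equation}\label{eq:cheb}
\text{if }F(t)|B|>1,\text{ then for each }y\in Y\text{ there is }x\in B\text{ with }\xi(x,y)\le t.
\end{equation}
The same holds with $x$ and $y$ exchanged, for $B\subset Y$. Taking for $B$ the half-ball $\{x\in\B(x_0,1):\ip{x-x_0}{y}\ge0\}$ gives $\ip{x_0}{y}-\psi(y)\le C+\sup_{\B(x_0,1)}\varphi$. Hence the convex function
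\[
u(x)=\sup_{y\in Y}\{\ip xy-\psi(y)\}
\]
is finite. Likewise $\varphi^*$ is finite, and hence locally bounded, on $Y$. Translate $y$ so that $\overline\B_r\subset Y$ for some $r>0$. Then $u\ge r\|\cdot\|-C$. After translating $x$ and adding constants, we may assume $\min u=u(0)=0$.

\emph{Step 2: asymptotic convexity.} We claim that for each $s\in(0,1)$ there is $C_s$ with
\begin{equation}\label{eq:asym}
su-C_s\le\varphi\le u\qquad\text{on }\R^d.
\end{equation}
The upper bound holds because sections are nonempty. For the lower bound, let $y_0\in\B_r$, $y_1\in Y$ and $y=(1-s)y_0+sy_1$. For all $x$,
\[
\ip xy-\varphi(x)-(1-s)\varphi^*(y_0)-s\psi(y_1)\le s\,\xi(x,y_1).
\]
Apply $F$ and integrate in $x$. As $F(st)\le F(t)$, we get
\[
\psi(y)\le(1-s)\varphi^*(y_0)+s\psi(y_1)\le C+s\psi(y_1).
\]
Now fix $x$ and $y_1$, and let $y_0$ range over the half of $\B_r$ where $\ip x{y_0}\ge0$. Then $y$ ranges over a set of measure $(1-s)^d|\B_r|/2$. By \eqref{eq:cheb}, one of these points has $\xi(x,y)\le C_s$. Therefore $s(\ip x{y_1}-\psi(y_1))\le\varphi(x)+C_s+C$. The supremum over $y_1$ gives \eqref{eq:asym}.

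The definition of $u$ also shows that
\begin{equation}\label{eq:subgrad}
\xi(x,y)>0\quad\Longrightarrow\quad u(z)\ge\varphi(x)+\ip y{z-x}\quad\text{for all }z.
\end{equation}
So the sections $\cS_x$ are locally uniformly bounded, and $\varphi$ is continuous by \eqref{eq:lip}.

\emph{Step 3: the shape of large sublevel sets.} Let $Z_H=\{u\le H\}$, with $H$ large. We imitate the classical Alexandrov estimates. In place of the Monge--Amp\`ere equation, we use that $F(\xi)\dd x\dd y$ has Lebesgue marginals on $\R^d$ and on $Y$.

By John's theorem, $Z_H\supset x_1+\cE$ for a centered ellipsoid with $|\cE|\ge c|Z_H|$. If $x\in x_1+\cE/2$, then \eqref{eq:asym} and \eqref{eq:subgrad} give $\cS_x\subset4H\cE^\circ$. Therefore $|\cE/2|\le|4H\cE^\circ|$, which means
\begin{equation}\label{eq:vol}
|Z_H|\le CH^{d/2}.
\end{equation}

Next let $x_0\in Z_H$, $K=Z_{2H}-x_0$ and $y\in\frac H4K^\circ$. Any $x\notin Z_{2H}$ lies in $x_0+\tau\,\partial K$ for some $\tau>1$. Then $u(x)\ge(1+\tau)H$ by convexity, and $\ip y{x-x_0}\le\tau H/4$. It follows that $u^*(y)<\infty$, so $y\in\overline Y$. If $y\in Y$ and $\xi(x,y)>0$, then \eqref{eq:subgrad} and \eqref{eq:asym} give
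\[
H\ge u(x_0)\ge\tfrac34(1+\tau)H-C_{3/4}-\tfrac14\tau H\ge\tfrac54H-C_{3/4},
\]
which is false for large $H$. So $\cT_y\subset Z_{2H}$, and hence $(H/4)^d|K^\circ|\le|K|$. With \eqref{eq:vol} we obtain $|K||K^\circ|\le C$.

After a linear map, $K$ contains a unit ball and lies in $\B_{2d}$. In this position $K^\circ$ contains $\B_{1/(2d)}$ and a point of norm $1/\operatorname{dist}(0,\partial K)$. Thus $|K||K^\circ|\ge c/\operatorname{dist}(0,\partial K)$. This shows both $|K||K^\circ|\ge c$ and $c(K-K)\subset K$. Since $x_0\in Z_H$ was arbitrary, for large $H$ we have
\begin{equation}\label{eq:sections}
|Z_H|\approx H^{d/2},\qquad Z_H+c\,(Z_{2H}-Z_{2H})\subset Z_{2H}.
\end{equation}

\emph{Step 4: the blow-down.} By \eqref{eq:sections} there are matrices $A_H$, with $\det A_H=1$, such that $u_H=u(\sqrt HA_H\,\cdot)/H$ satisfies
\[
\{u_H\le1\}\subset\B_C,\qquad\B_{c(1+c)^j}\subset\{u_H\le2^j\}\quad(j\ge0).
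\]
So along a sequence $H\to\infty$, $u_H$ converges locally uniformly to a finite, coercive convex function $u_\infty$. Let $\varphi_H,\xi_H,Y_H$ be given by \eqref{eq:affine} with $r=\sqrt H$ and $A=A_H$. They solve \eqref{S} with $\ell=H^{-1/2}$, and $\varphi_H\to u_\infty$ locally uniformly by \eqref{eq:asym}.

Let $\pi_\infty$ be a vague limit of the measures $\ell^{-d}F(\xi_H/\ell^2)\dd x\dd y$. By \eqref{eq:subgrad}, the sections $\cS_x$ stay bounded for bounded $x$. So $\pi_\infty$ has first marginal $\mathrm dx$. Again by \eqref{eq:subgrad}, all limit points of $\{\xi_H>0\}$ lie on the graph of $\partial u_\infty$.

Let $D$ be the interior of $\{u_\infty^*<\infty\}$. On compact subsets of $D$, the conjugates $u_H^*$ converge uniformly to $u_\infty^*$, so these subsets eventually lie in $Y_H$. Let $y$ belong to such a subset and let $\xi_H(x,y)>0$. For $s$ close to $1$, \eqref{eq:subgrad} with $z=0$ gives
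\[
\ip xy\ge su_H(x)-o(1)\ge\ip xy+c\|x\|-C.
\]
So the sections $\cT_y$ stay bounded too. The second marginal of $\pi_\infty$ is thus Lebesgue measure on $D$. It has no other part, since it is carried by $\overline D$ and bounded by Lebesgue measure. As $u_\infty^*$ is differentiable a.e.\ in $D$, we conclude that $|\partial u_\infty(B)|=|B|$ for all Borel sets $B$.

By the classical theorem, $u_\infty$ is quadratic. After multiplying $A_H$ by a fixed matrix of determinant one, $u_\infty=Q$. Then $D=\R^d$, and we have shown that for every $\delta$ the rescaled solutions are eventually $\delta$-flat.

\emph{Step 5: conclusion.} Apply Proposition~\ref{prop:large} with $k=0$, $\alpha=1/2$ and $x_0=0$, and scale back. We get quadratic polynomials $R_H$ with $\frac12I\le\nabla^2R_H\le2I$ and
\[
|\varphi(A_Hz)-R_H(z)|\le CH^{-1/4}(1+\|z\|)^{5/2}\qquad\text{for }\|z\|\le\sqrt H.
\]
The values $R_H(0)$ are bounded, and $R_H\ge-C$ on $\B_1$. So the polynomials $R_H$ are bounded, and $\varphi\le C$ on $A_H\B_1$. Since $\varphi$ is coercive and $\det A_H=1$, both $A_H$ and $A_H^{-1}$ are bounded.

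Letting $H\to\infty$, we find that $\varphi$ is quadratic, with a positive definite Hessian $M$. Also $Y\supset\sqrt HA_H^{-\top}\B_1$, so $Y=\R^d$. The second equation gives $\psi=\varphi^*-t$ with $G(t)=(\det M)^{1/2}$. The first gives $G(t)=(\det M)^{-1/2}$. Hence $\det M=1$ and $t=\kappa_0$. \qed

\subsection{Proof of Theorem \ref{thm:schauder}}\label{sec:small}
Cover $\overline K_0$ by finitely many charts from Lemma~\ref{lem:start}, with $\delta$ as in Proposition~\ref{prop:large}. From now on $\delta$ is fixed. For each $x_0\in\overline K_0$ we obtain $R_{x_0}\in\cP_{k+2}$, with bounded derivatives at $x_0$ and $\nabla^2R_{x_0}(x_0)\ge cI$, such that
\begin{equation}\label{eq:poly}
|\varphi_\e-R_{x_0}|\le C(\ell+\|\cdot-x_0\|)^{\beta+2}
\end{equation}
on a ball of fixed radius around $x_0$. Comparing two such polynomials gives $|\nabla^{k+2}(R_{x_0}-R_{x_1})|\le C\|x_0-x_1\|^\alpha$ when $\|x_0-x_1\|\ge\ell$. Therefore \eqref{eq:schauder} holds for any function $w$ with
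\begin{equation}\label{eq:goal}
\big\|\ell^{-2}(w-R_{x_0})(x_0+\ell\,\cdot)\big\|_{C^{\beta+2}(\B_1)}\le C\ell^\beta\qquad\text{for all }x_0\in\overline K_0.
\end{equation}
Let $w_\e$ be the mollification of $\varphi_\e$ at scale $\ell$, by a kernel in $C_c^\infty$ that reproduces $\cP_{k+2}$. Then \eqref{eq:poly} implies \eqref{eq:goal} for $w_\e$, and (ii) follows. It remains to prove \eqref{eq:goal} for $w=\varphi_\e$ when $p\le2$.

\emph{Step 1: microscopic variables.} This step is valid for all $p$. Work in a chart, with the notation of Proposition~\ref{prop:large}. Put $W=W_P$, $V=V_P$ and $\tilde\varphi=\cL_{\tilde\mu}V$. Rescale everything by \eqref{eq:affine} about $(x_0,y_1)$, with $r=\ell$ and $A=I$, and normalize $W(0)=0$. Let $\eta=\ell^\beta$. We write $f=O_\gamma(\eta)$ if, for each $R$, we have $\|f\|_{C^\gamma(\B_R)}\le C_R\eta$ for small $\e$, uniformly in $x_0$.

By Lemma~\ref{lem:smooth}, the functions $W,V,\tilde\varphi,\tilde\lambda,\tilde\mu$ are bounded in $C^\infty_{\rm loc}$. Put
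\[
\tilde\xi(x,y)=\ip xy-\tilde\varphi(x)-V(y).
\]
For each $x$, the function $\tilde\xi(x,\cdot)$ has Hessian close to $-I$ and maximum close to $\kappa_0$.

By \eqref{eq:local}, sections of bounded points are bounded. In particular $y_0$ is bounded, so $\lambda-\tilde\lambda$ and $\mu-\tilde\mu$ are $O_\beta(\eta)$. By \eqref{eq:large}, $\varphi-W=O_0(\eta)$. Monotonicity and the lower bound in \eqref{eq:Phi}, used once for each transform, give
\begin{equation}\label{eq:micro}
\psi-V=O_0(\eta),\qquad\varphi-\tilde\varphi=O_0(\eta),\qquad\xi-\tilde\xi=O_0(\eta).
\end{equation}
The derivatives of order at least $k+1$ of $\tilde\varphi-W=E_P(x_0+\ell\,\cdot)$ are $O(\ell^{k+1})$. By interpolation, $\tilde\varphi-W=O_m(\eta)$ for every $m$.

\emph{Step 2: the first derivative.} Let $p\le2$, so that $F'$ is nondecreasing; for $p=2$ it is $\mathbf 1_{(0,\infty)}$. The potentials are then convex (see \cite{WX}, \cite[Proposition~4.2]{GGK} and \cite[Proposition~3.1]{CKX}). So $\{\xi(x,\cdot)=0\}$ is a null set, and differentiation of \eqref{S} shows that $\varphi\in C^1$, with
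\begin{equation}\label{eq:bary}
\partial_i\varphi=\frac{I_{y_i}}{I_1},\qquad I_g(x)=\int g(y)F'(\xi(x,y))\mu(y)\dd y.
\end{equation}
Here $g$ is $1$ or a coordinate function. The same formula holds for $\tilde\varphi$, with integrals $\tilde I_g$ built from $\tilde\xi$ and $\tilde\mu$, and $\tilde I_1\ge c$. We have
\[
|F'(\xi)-F'(\tilde\xi)|\le F'(\tilde\xi+C\eta)-F'(\tilde\xi-C\eta).
\]
The integral of the right side in $y$ is $O(\eta)$, by the proof of Lemma~\ref{lem:smooth}. Hence $\varphi-\tilde\varphi=O_1(\eta)$. The same argument for the transform $V=\cL_{\tilde\lambda}W$ gives $\psi-V=O_1(\eta)$.

\emph{Step 3: gaining a derivative.} Suppose that $\varphi-\tilde\varphi$ and $\psi-V$ are $O_\gamma(\eta)$, where $1\le\gamma\le\beta+1$. We claim that they are $O_{\gamma+1}(\eta)$.

Restrict $x$ to a ball of small fixed radius, and let $\bar y$ maximize $\tilde\xi$ in $y$ at its center. For $\tau\in[0,\kappa_0/2]$ we can write
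\[
\{\xi(x,\cdot)>\tau\}=\{\bar y+se:\ \|e\|=1,\ 0\le s<\varrho(x,\tau,e)\},
\]
and similarly for $\tilde\xi$ with a radius $\tilde\varrho$. The radial derivatives of $\xi$ and $\tilde\xi$ are at most $-c$ near these level sets. By the implicit function theorem, $\varrho$ is bounded in $C^\gamma$ as a function of $x$, uniformly in $(\tau,e)$. Moreover,
\[
(\varrho-\tilde\varrho)\int_0^1\ip{\nabla_y\tilde\xi\big(x,\bar y+(t\varrho+(1-t)\tilde\varrho)e\big)}{e}\dd t=(\tilde\xi-\xi)(x,\bar y+\varrho e).
\]
So $\varrho-\tilde\varrho$ is $O(\eta)$ in $C^\gamma$.

Using a cutoff, write $F'(t)=\int\mathbf 1_{\{t>\tau\}}\dd\nu(\tau)+F_3(t)$. Here $\nu$ is a finite signed measure on $[0,\kappa_0/2]$, and $F_3$ is smooth and vanishes for $t\le0$. Then
\begin{gather*}
I_g(x)=\iint\Gamma_e(\varrho(x,\tau,e))\dd e\dd\nu(\tau)+\int gF_3(\xi(x,\cdot))\mu,\\
\Gamma_e(s)=\int_0^s(g\mu)(\bar y+te)\,t^{d-1}\dd t.
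\end{gather*}
The radial integration gains a derivative on the density: $\Gamma_e-\tilde\Gamma_e=O_{\beta+1}(\eta)$, and $\tilde\Gamma_e$ is smooth. Since $1\le\gamma\le\beta+1$, both terms in
\[
\Gamma_e(\varrho)-\tilde\Gamma_e(\tilde\varrho)=(\Gamma_e-\tilde\Gamma_e)(\varrho)+\big(\tilde\Gamma_e(\varrho)-\tilde\Gamma_e(\tilde\varrho)\big)
\]
are $O(\eta)$ in $C^\gamma$. So is the difference of the $F_3$ integrals, as no $x$-derivative falls on $\mu$. Thus $I_g-\tilde I_g=O_\gamma(\eta)$, and \eqref{eq:bary} gives $\varphi-\tilde\varphi=O_{\gamma+1}(\eta)$. The argument for $\psi-V$ is the same, because $\varphi-W=O_\gamma(\eta)$.

Apply the claim with $\gamma=1,\dots,k+1$, and then with $\gamma=\beta+1$. We obtain $\varphi-W=O_{\beta+2}(\eta)$, which is \eqref{eq:goal}. \qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:free}]
By Theorem~\ref{thm:schauder} and the Arzel\`a--Ascoli theorem, $\nabla\varphi_\e\to T$ and $\nabla\psi_\e\to T^{-1}$ in $C^1_{\rm loc}$. Let $x_\e\to x$ in $\overline K_0$, and put $\Xi_\e(z)=\ell^{-2}\xi(x_\e,\nabla\varphi_\e(x_\e)+\ell z)$. By Section~\ref{sec:small}, these functions are bounded in $C^1_{\rm loc}$, and the rescaled sections lie in a fixed ball. The Hessians $-\nabla^2\psi_\e(\nabla\varphi_\e(x_\e)+\ell z)$ converge in $C^\beta_{\rm loc}$ to the constant $-\nabla^2\varphi_0(x)^{-1}$.

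So subsequences of $\Xi_\e$ converge in $C^{\beta+2}_{\rm loc}$ to concave quadratics with this Hessian. By \eqref{eq:bary} the vertex is at $0$. By \eqref{S} and $\det\nabla^2\varphi_0=\lambda/(\mu\circ T)$, the height is $\kappa(x)$. The limit has nonvanishing gradient on its zero set $\partial\cE_x$. Since $\Xi_\e$ is concave, the implicit function theorem gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \cite{Caf96,Urb}, $T$ is a smooth diffeomorphism up to the boundary. By Theorem~\ref{thm:schauder}, the potentials are locally uniformly convex and, up to constants, bounded in $C^\infty_{\rm loc}$. So the computation of Lemma~\ref{lem:smooth} applies to $\varphi_\e$ itself, with the true densities. The residual vanishes at the true value of $\ell$ and is even in $\ell$. Its value at $\ell=0$ is therefore $O(\ell^2)$, and \eqref{eq:E0} gives
\[
\mu(\nabla\varphi_\e)\det\nabla^2\varphi_\e=\lambda+O(\ell^2)\qquad\text{in }C^\infty_{\rm loc}.
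\]
Thus $v=\varphi_\e-\varphi_0$ solves a linear, locally uniformly elliptic equation. Its coefficients are bounded in $C^\infty_{\rm loc}$, and its right-hand side is $O(\ell^2)$ in $C^\infty_{\rm loc}$. By interior estimates, it suffices to show that $v$ minus a constant is $O(\ell^2)$ in a negative Sobolev norm.

We argue by duality with the linearized Neumann problem, which also governs the corrector in \cite{GN2}. We have ${\rm ROT}_{\e,p}-{\rm OT}\lesssim\ell^2$ by \cite{EN}; see also \cite[Section~3]{GGK}. As $\varphi_0^*$ is uniformly convex on $\Omega_1$, this implies
\[
\int\|y-T(x)\|^2\dd\pi_\e+\e\int\rho_\e^p\dd(\lambda\otimes\mu)\lesssim\ell^2.
\]
The function $m_\e(x)=\e\int\rho_\e(x,y)^p\dd\mu(y)$ is therefore $O(\ell^2)$ in $L^1$. Differentiating it gives
\[
\int y\,\rho_\e(x,y)\dd\mu(y)-T(x)=\nabla(v+m_\e)(x).
\]
Let $\zeta\in C^2(\Omega_0)$ and $g=\zeta\circ T^{-1}$. The marginal constraints give $\int(g(y)-g(T(x)))\dd\pi_\e=0$. By Taylor's formula,
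\[
\Big|\int\ip{(\nabla^2\varphi_0)^{-1}\nabla\zeta}{\nabla(v+m_\e)}\dd\lambda\Big|\lesssim\ell^2\|\zeta\|_{C^2}.
\]
For $f\in C^1(\Omega_0)$ of mean zero, let $\zeta$ solve $-\operatorname{div}(\lambda(\nabla^2\varphi_0)^{-1}\nabla\zeta)=f$ with zero conormal derivative and zero mean. Then $\|\zeta\|_{C^2}\lesssim\|f\|_{C^1}$. Hence $|\int vf|\lesssim\ell^2\|f\|_{C^1}$, as required.

The same bounds hold for $\psi_\e$. So $\xi(x,\cdot)$ attains its maximum at $T(x)+O(\ell^2)$, and has Hessian $-\nabla^2\varphi_0(x)^{-1}+O(\ell)$ within distance $C\ell$ of that point. By \eqref{eq:laplace}, the maximum equals $\ell^2(\kappa(x)+O(\ell^2))$. The bound on the Hausdorff distance follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
We first show that flatness is preserved under a suitable zoom. Given a $\delta$-flat solution and $x_0\in\B_1$, apply Lemma~\ref{lem:step} with $k=0$, $\alpha=1/2$, $r=1$ and $P=a=b=0$. Put $M=I+\nabla^2P'$. Then $|M-I|\le C\delta$, and \eqref{eq:lin} gives $|\det M-1|\le C\delta(\theta^{1/2}+\delta)$. Change variables by \eqref{eq:affine} about $(x_0,\nabla W_{P'}(x_0))$, with $r=\theta/5$ and $A=(\det M)^{1/(2d)}M^{-1/2}$. The new potential is within $C\delta(\theta^{1/2}+\delta)$ of $Q$ on $\B_4$. Fix $\theta$ small and then $\delta\ll\theta^2$. By \eqref{eq:flat}, the new solution is again $\delta$-flat, provided that $5\ell/\theta\le\delta$.

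Now let $\e_n\to0$ and $x_n\to x_*\in\overline K_0$. It suffices to prove the claim along a subsequence. Start from the chart of Lemma~\ref{lem:start} at $x_*$, and zoom repeatedly at $x_n$ until $\ell\in(\theta\delta/5,\delta]$. The number of steps tends to infinity. The solution was also flat $j$ steps before the last one. So, in the final coordinates, the potentials and the sections are bounded on $\B_{2^j}$ by a constant depending only on $j$. The densities tend to $1$ locally uniformly, by their continuity at $x_*$ and $T(x_*)$.

By \eqref{eq:lip}, a subsequence converges locally uniformly to an entire solution of \eqref{S} with Lebesgue marginals. By Theorem~\ref{thm:liouville}, the limit of $\xi(0,\cdot)$ is a concave quadratic, with Hessian of determinant $\pm1$ and maximum $\kappa_0\ell^2$. Undoing the changes of variables gives the inclusions and the stated volume.
\end{proof}

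\section{A counterexample for \texorpdfstring{$p>2$}{p>2}}\label{sec:example}
We show that the restriction $p\le2$ is necessary in Theorem~\ref{thm:schauder}(i), and also in the Hessian bounds of \cite{GK,CKX}. Self-transport on an interval suffices.

\begin{proposition}\label{prop:example}
Let $p>2$ and $d=1$. Let $\lambda=\mu$ have density proportional to $1+x_+^\beta$ on $[-1,1]$. Then, in any neighborhood of $0$ and along any sequence $\e\to0$, the pair $(\varphi_\e',\psi_\e')$ is not bounded in $C^{k+1,\alpha}$. If $\beta<2-q$, it is not even bounded in $C^{0,1}$.
\end{proposition}

\begin{proof}
Suppose the contrary. Set $\gamma=\beta+2$ in the first case. Set $\gamma=2$ in the second, where $C^\gamma$ is read as $C^{1,1}$. Since $q<2$, we have $\gamma>\beta+q$ in both cases.

Use \eqref{eq:micro} at a base point in $\cT_0$. In microscopic variables, $\xi-\tilde\xi$ tends to zero and has bounded second derivatives, so it tends to zero in $C^1_{\rm loc}$. Fix a small $\e$ and return to the original variables. Then $\cT_0$ is an interval, and its left endpoint $x_1$ satisfies $\partial_x\xi(x_1,0)>0>\partial_y\xi(x_1,0)$. For $x$ near $x_1$ and small $\tau\ge0$, the set $\{\xi(x,\cdot)>\tau\}$ is an interval at whose endpoints $\partial_y\xi\ne0$. Its length is therefore $C^\gamma$ in $x$, uniformly in $\tau$.

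Split $t_+^{q-1}$ as we split $F'$ in Section~\ref{sec:small}. It follows that $x\mapsto\int\xi(x,y)_+^{q-1}\dd y$ is $C^\gamma$ near $x_1$. By \eqref{S}, so is
\[
I(x)=\int_0^1\xi(x,y)_+^{q-1}\,y^\beta\dd y.
\]
This function vanishes to the left of $x_1$, so $I(x)=O(|x-x_1|^\gamma)$. But the signs of the derivatives of $\xi$ show that $I(x)$ is comparable to $(x-x_1)^{\beta+q}$ to the right of $x_1$. This contradicts $\gamma>\beta+q$.
\end{proof}

The example suggests that the potentials gain exactly $q$ derivatives on the densities when $p>2$. We do not prove this.

\appendix
\section{A compactness theorem}\label{app}
The following result replaces the Harnack inequality for the scheme. Its proof adapts the measure estimate of \cite{Sav} to functions that satisfy an elliptic inequality only at a small positive scale.

\begin{theorem}\label{thm:compact}
Let $a_0,c_0,\rho_0,C_0>0$ and $h_n\to0$. Let $v_n$ be continuous and uniformly bounded on $\B_1$. Assume that for each $M\ge1$ there are $\eta_n\to0$ such that, for large $n$ and for both $v=v_n$ and $v=-v_n$,
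\begin{equation}\label{eq:visc}
a_0\Delta\phi(x)+c_0\avg_{\B(x,\rho_0h_n)}\min\Big\{\frac{v-\phi}{h_n^2},M\Big\}\le\frac{(v-\phi)(x)}{h_n^2}+C_0h_n\|\nabla^3\phi\|_\infty+\eta_n
\end{equation}
whenever $x\in\B_{1/2}$, $\phi\le v$ on $\B_1$, and $\|\phi\|_{C^2(\B_1)}+h_n\|\nabla^3\phi\|_\infty\le M$. Then a subsequence of $v_n$ converges locally uniformly in $\B_{1/20}$ to a harmonic function.
\end{theorem}

\begin{proof}
Write $h=h_n$ and $v=\pm v_n$. Each assertion below holds for $n$ large, depending on the parameters involved. For $t\ge1$, let $A_t$ be the set of $x\in\B_{1/2}$ for which there is a quadratic polynomial $P$ with
\[
\nabla^2P=-tI,\qquad P\le v\ \text{ on }\B_1,\qquad v(x)\le P(x)+th^2.
\]
Such a $P$ satisfies $\|P\|_{C^2(\B_1)}\le Ct$, because $v$ is bounded. The sets $A_t$ are relatively closed and increase with $t$.

\emph{Step 1: spreading at scale $h$.} For $x$ and $P$ as above and any fixed large $M$, \eqref{eq:visc} gives
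\begin{equation}\label{eq:contact}
\avg_{\B(x,\rho_0h)}\min\{h^{-2}(v-P),M\}\le Ct.
\end{equation}
Let $x\in A_t\cap\B_{1/3}$. By Markov's inequality, $A_{Nt}$ fills all but a fraction $C/N$ of $\B(x,\rho_0h)$. We can repeat this from the points so obtained, a bounded number of times. Hence, for all $R,\tau>0$ there is $N=N(R,\tau)$ with
\begin{equation}\label{eq:spread}
|\B(x,Rh)\setminus A_{Nt}|\le\tau h^d\qquad\text{for }x\in A_t\cap\B_{1/4}.
\end{equation}

\emph{Step 2: a measure estimate.} We claim that there are $R,N_0,c>0$, independent of $t$, with the following property. If $x_1\in A_t$, $r=\|x_1-x_0\|\ge Rh$ and $\B(x_0,2r)\subset\B_{1/4}$, then
\begin{equation}\label{eq:measure}
|A_{N_0t}\cap\B(x_0,r)|\ge cr^d.
\end{equation}
Let $P$ be the polynomial for $x_1$, and put $w=v-P\ge0$. Fix a smooth function $\mathfrak b$ equal to $C(\|z\|^{-d}-2^{-d})$ outside $\B_{1/4}$. We take $C$ so large that $\mathfrak b\ge2$ on $\partial\B_1$ and $\Delta\mathfrak b\ge d+1$ on $\B_2\setminus\B_{1/4}$. The function $w-tr^2\mathfrak b((\cdot-x_0)/r)$ is negative at $x_1$ and nonnegative outside $\B(x_0,2r)$. So it has a negative minimum at some $x_2\in\B(x_0,2r)$. If $x_2\notin\B(x_0,r/4)$, then \eqref{eq:visc} gives $a_0t\le Ct/R+\eta_n$, which is false for large $R$. Thus $x_2\in\B(x_0,r/4)$, and $w(x_2)\le C_3tr^2$ with $C_3=\max\mathfrak b$.

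For $z\in\B(x_0,r/4)$, let $x_z$ minimize $w+4C_3t\|\cdot-z\|^2$. Comparison with $x_2$ gives $\|x_z-z\|^2\le r^2/2$, so $x_z\in\B(x_0,0.96\,r)$. At $x_z$, the function $v$ is touched from below by a polynomial $P_z$ with Hessian $-(8C_3+1)tI$.

Suppose that $\|x_z-x_{z'}\|\le\rho_0h/2$. The affine function $P_{z'}-P_z$ has gradient $8C_3t(z'-z)$, is nonnegative at $x_{z'}$, and lies below $v-P_z$. So $v-P_z\ge cth\|z-z'\|$ on a fixed fraction of $\B(x_z,\rho_0h)$. By \eqref{eq:contact}, with $M$ a large multiple of $t$, we get $\|z-z'\|\le C_4h$.

Choose at least $c(r/h)^d$ points $z$ at mutual distances greater than $C_4h$. The balls $\B(x_z,\rho_0h/4)$ are then disjoint, and they lie in $\B(x_0,r)$ if $R$ is large. By \eqref{eq:spread}, half of each ball lies in $A_{N_0t}$ for a suitable $N_0$. This proves \eqref{eq:measure}.

\emph{Step 3: the contact sets fill $B=\B_{1/20}$.} Touching $v$ by a steep paraboloid centered at $0$ shows that $A_{t_0}$ meets $B$, for some $t_0$ independent of $n$. For $t\ge t_0$, let $D_t=\{x\in B:\operatorname{dist}(x,A_t)\ge Rh\}$. The balls $\B(x,\operatorname{dist}(x,A_t))$ with $x\in D_t$ avoid $A_t$ and satisfy \eqref{eq:measure}. By Vitali's covering lemma,
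\[
|A_{N_0t}\setminus A_t|\ge c|D_t|.
\]
Summing over $t=N_0^jt_0$ with $j<J$ gives $|D_t|\le C/J$ for $t=N_0^Jt_0$. The set $B\setminus D_t$ is covered by at most $Ch^{-d}$ balls of radius $2Rh$ centered in $A_t\cap\B_{1/4}$. We apply \eqref{eq:spread} to each of them. It follows that for every $\tau>0$ there is $t$ such that $|B\setminus A_t|\le\tau$ for all large $n$.

\emph{Step 4: the limit.} Pass to a subsequence along which $v_n$ and $-v_n$ $\Gamma$-converge, to $\underline v$ and $-\overline v$ respectively. If $x$ lies in $A_t$ for both signs, then
\[
|v_n(x')-v_n(x)|\le Ct\|x'-x\|+th_n^2\qquad\text{for all }x'\in\B_1.
\]
If this happens for infinitely many $n$, then $\underline v(x)=\overline v(x)$. By Step~3, such points fill $B$ up to measure $2\tau$. Hence $\underline v=\overline v$ a.e.\ in $B$.

For smooth $\phi$, apply \eqref{eq:visc} at the minima of $v-\phi$. This shows that $\underline v$ is superharmonic and $\overline v$ is subharmonic in the viscosity sense, and therefore in the classical sense. Each is then the limit of its averages over small balls, so they agree everywhere in $B$. The common limit is harmonic, and the convergence is locally uniform.
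\end{proof}

\end{document}
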